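# Trading Excess Delay for Competitive Ratio in Online D2D Trajectory Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pedestrian whose destination is $T$ slots away accepts some excess delay in order to stay near a device-to-device (D2D) peer with an unknown route. Existing regret bounds for this problem relax the arrival deadline. We keep the deadline, and compare an online user with delay budget $K\delta$ against the offline optimum with budget $\delta$. The cost is the cumulative squared distance to the peer, the plane has no obstacles, and $n=T/\delta$ is large.

Suppose that the peer starts with the user, is no faster, and is observed exactly before each move. The optimal competitive ratio is then infinite for $K=1$, and it is $\Theta(n^{1/\lfloor K\rfloor})$ for every fixed non-integer $K>1$. It is bounded if and only if $K=\Omega(\ln n)$. For arbitrary peers and fixed small $\epsilon$, the budget factor $K=\Theta(\epsilon^{-1}\ln n)$ is necessary and sufficient for a ratio of $1+\epsilon$ up to an additive $O_\epsilon(\delta^2)$ per slot. Position errors add a term linear in their squared sum. Finally, if the offline cost is known to be at most $\Lambda$, where $\delta^2T\ll\Lambda\ll\delta T^2$, the minimax cost over arbitrary peers is asymptotically $K\Lambda/(K-1)$ for fixed $K>1$.

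## I. Introduction

A trajectory planner usually has to respect both a speed limit and an arrival time. These constraints behave differently when the environment is revealed online. A speed limit can be enforced one slot at a time. A deadline couples the whole trip, because the time spent on one detour is no longer available for the next.

***D2D trajectories with excess delay:*** Bedi, Rajawat and Coupechoux [1] introduced a problem in which this coupling is central. A commuter agrees to arrive $\delta$ slots late so as to remain close to a peer who does not disclose a route. Nutalapati, Bedi, Rajawat and Coupechoux [2] extended the framework to time-varying constraints and noisy feedback. They proved an offline regret bound of $O(\sqrt{T(\mathcal S_T+\mathcal G_T+E_T)})$ for inexact online gradient ascent, in terms of the squared path length, the gradient variation and the cumulative error.

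Both works move the arrival constraint into the objective, so the user may stop short of the destination. Their simulations indicate that the shortfall disappears when more delay is allowed. This leaves open what can be guaranteed for the original problem, and how much additional delay such a guarantee requires.

**Contributions:** Let the online user have budget $K\delta$, and let $n=T/\delta$ be large. Items (a) and (b) concern an exactly observed peer who starts with the user and is no faster.

- (a) For fixed non-integer $K>1$, the optimal ratio is $\Theta(n^{1/\lfloor K\rfloor})$. Gradient ascent with a step size driven by the spent budget attains it. The lower bound persists under perfect forecasts covering a constant fraction of the trip.
- (b) For $2\le K\le\ln n$, the optimal ratio is $n^{\Theta(1/K)}$.
- (c) For small $\epsilon$, a ratio of $1+\epsilon$, up to an additive term, needs $K=\Theta(\epsilon^{-1}\ln n)$. The upper bound covers arbitrary peers and inexact positions.
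- (d) For arbitrary peers and a known bound on the offline cost in an intermediate range, the asymptotically optimal factor is exactly $K/(K-1)$.

Sec. II reviews earlier work, Sec. III formulates the problem and the algorithm, Sec. IV states the bounds, and Sec. V concludes. Complete proofs are in the supplementary material.

## II. Related Work

The closest works are [1] and [2], from which we take the model and the update that pursues a leading path. The lower bound in [2] uses a coupling constraint that is never active, so it does not address the deadline. To our knowledge, no competitive bound has been published for the unrelaxed problem.

Movement restrictions have been studied as per-slot limits [3], [4] and as quadratic penalties [5]. Neither creates a resource that can run out. A hard budget on the total distance moved is considered in [6] for static regret, and in [7] for dynamic regret. Those results do not give a multiplicative comparison with a benchmark that has its own budget. Moreover, a deadline limits the *squared* lateral movement.

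The difficulty of deciding whether to spend or save is well known under long-term constraints [8]. It leads to logarithmic competitive ratios [9], [10], or to restricted benchmarks [11]. Our geometrically growing instances and prices follow the online knapsack literature [9], and giving the online user a larger budget is resource augmentation [12]. The additional difficulty here is that the user's position carries over when the price changes. Lemma 3 below is a tracking version of the energy argument for the LMS filter [13], and Proposition 4 uses the be-the-leader argument [14].

## III. D2D Trajectory Planning with a Deadline

### A. Problem Formulation

Choose units in which the maximum speed is 1. The user starts at $\mathbf s=(0,0)$ and has destination $\mathbf d=(T,0)$, and the link lasts for $T$ slots. We write $\Delta$ for the backward difference. A *walk* is a sequence in $\mathbb R^2$ with $\mathbf x(0)=\mathbf s$ and $\|\Delta\mathbf x(t)\|\le1$. Its *delay*

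$$\sigma_{\mathbf x}(t)=t+\|\mathbf d-\mathbf x(t)\|-T \tag{1}$$

is nondecreasing in $t$. The walks that can be completed by time $T+\delta$ form the convex set $\mathcal P(\delta)=\{\mathbf x:\sigma_{\mathbf x}(T)\le\delta\}$.

With the quadratic utility of [2] and peer locations $\mathbf y(t)$, the offline problem is

$$J^\star=\min_{\mathbf x\in\mathcal P(\delta)}J(\mathbf x),\qquad J(\mathbf x)=\sum_{t=1}^T\|\mathbf x(t)-\mathbf y(t)\|^2. \tag{2}$$

Throughout, $\delta\ge1$ and $n=T/\delta\ge5$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence.

### B. Performance Metric

An online policy has *budget* $K\delta$ if its walk always lies in $\mathcal P(K\delta)$. We write $J$ for its cost, so that its offline regret is $\mathbf{Reg}_T=J-J^\star$. Two assumptions are used where stated.

- **(A1) Companion peer:** $\mathbf y$ is itself a walk.
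- **(A2) Exact feedback:** the user sees $\mathbf y(t)$ before choosing $\mathbf x(t)$.

The timing in (A2) is that of Remark 1 in [2]. Under (A1)–(A2), let $R^\star(K)$ be the infimum of all $R$ such that some policy with budget $K\delta$ guarantees $J\le RJ^\star$.

**Remark 1.** Replacing a randomized policy by its mean trajectory preserves the budget. By convexity, the resulting cost on any fixed peer is at most the original expected cost. Our lower bounds therefore also apply to randomized policies.

### C. Leading Paths and Choice of Step Size

For a scalar sequence, let $\|z\|^2=\sum_{t=1}^Tz_t^2$ and $S(z)=\sum_{t=1}^T(\Delta z_t)^2$. Call $z$ a *bridge* if $z_0=z_T=0$. Our policies construct a bridge and pursue the leading path $\boldsymbol\ell(t)=(t,z_t)$ by the update

$$\mathbf x(t)=\mathbf x(t-1)+P\big(\boldsymbol\ell(t)-\mathbf x(t-1)\big), \tag{3}$$

where $P$ is the projection onto the unit disc.

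**Lemma 1.** *(i) Write a walk as $\mathbf x(t)=(t-a_t,b_t)$, with lag $a$ and lateral coordinate $b$, and let $\mathbf e=(1,0)$. Then*

$$(\Delta b_t)^2\le\|\Delta\mathbf x(t)-\mathbf e\|^2\le2\Delta a_t,\qquad 0\le a_t\le\sigma_{\mathbf x}(t). \tag{4}$$

*(ii) For a bridge $z$, the walk (3) satisfies $\|\mathbf x(t)-\boldsymbol\ell(t)\|\le S(z)/2$ for all $t$. In particular, it lies in $\mathcal P(S(z)/2)$.*

*Proof.* For (i), expand $(1-\Delta a_t)^2+(\Delta b_t)^2\le1$ and use $\|\mathbf d-\mathbf x(t)\|\ge T-t+a_t$. For (ii), the distance to the leading path grows in slot $t$ by at most $\|\Delta\boldsymbol\ell(t)\|-1\le(\Delta z_t)^2/2$, and $\boldsymbol\ell(T)=\mathbf d$. ∎

This leads to a scalar problem. Given the peer's lateral coordinate $b$, with $b_0=0$, we must choose a bridge online and compete with

$$D=\min_{w\in\mathcal W}\|w-b\|^2,\qquad \mathcal W=\{\text{bridges } w: S(w)\le2\delta\}. \tag{5}$$

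Our basic rule is a gradient step followed by a drift toward the destination:

$$z_{t+1}=\kappa_{t+1}\Big(z_t+\frac{g_t}{\gamma(t)}\Big),\qquad g_t=b_t-z_t,\qquad \kappa_t=\frac{T-t}{T-t+1}. \tag{6}$$

The parameter $\gamma(t)$ is multiplied by a fixed factor whenever another allowance of slightly more than $\delta$ has been used up.

## IV. Competitive Bounds and Analysis

**Theorem 1.** *Under (A1)–(A2), $R^\star(1)=\infty$. For every non-integer $K>1$ and all $n\ge C_K$,*

$$c_K\,n^{1/\lfloor K\rfloor}\le R^\star(K)\le C_K\,n^{1/\lfloor K\rfloor}. \tag{7}$$

*The lower bound also holds for integer $K$, and for policies that see the peer $\lfloor T/(2K)\rfloor$ slots ahead. Moreover, $R^\star(2)\ge c\,n^{3/5}$ for $n\ge C$.*

The exponent is thus a staircase. Raising the budget from $2.1\delta$ to $2.9\delta$ changes only the constant, whereas raising it to $3.1\delta$ lowers the ratio from order $n^{1/2}$ to order $n^{1/3}$. The last claim shows that (7) fails at $K=2$, so the restriction to non-integers cannot simply be removed.

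*Proof sketch.* The peer waits for $\delta$ slots and then makes excursions of increasing duration. Each excursion might be the last, so the online user must spend almost $\delta$ on each. The offline user pays only for the last one. For the upper bound, the user copies the peer until the peer's delay slightly exceeds $\delta$, and then applies (6). Each exhausted allowance certifies that $J^\star$ is large.

**Theorem 2.** *Under (A1)–(A2), for $n\ge C$ and $2\le K\le\ln n$,*

$$n^{c/K}\le R^\star(K)\le n^{C/K}.$$

*Hence $R^\star(K)$ stays bounded as $n\to\infty$ if and only if $K=\Omega(\ln n)$.*

We next allow inexact feedback. The user sees an estimate $\tilde{\mathbf y}(t)$ before choosing $\mathbf x(t)$, and $E_T=\sum_t\|\tilde{\mathbf y}(t)-\mathbf y(t)\|^2$.

**Theorem 3.** *(i) For $0<\epsilon\le1$, there is a policy with $K\le C\epsilon^{-1}\ln(n/\epsilon)$ such that, for arbitrary sequences $\mathbf y$ and $\tilde{\mathbf y}$,*

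$$\mathbf{Reg}_T\le\epsilon J^\star+C\epsilon^{-4}\delta^2T+C\epsilon^{-1}E_T. \tag{8}$$

*(ii) Let $n\ge C$ and $n^{-1/12}\le\epsilon\le1/288$. If a policy with budget $K\delta$ guarantees*

$$\mathbf{Reg}_T\le\epsilon J^\star+\sqrt n\,\delta^2T \tag{9}$$

*under (A1)–(A2), then $K\ge c\,\epsilon^{-1}\ln n$.*

In the range of (ii), bound (8) with $E_T=0$ implies (9). The budget is therefore optimal in both $\epsilon$ and $n$. The deadline in (i) is met whatever the errors are.

*Proof sketch.* The lower bound uses many short excursions with random signs, whose net imbalance is visible only in hindsight. The upper bound tracks the endpoint of a regularized offline solution. A small offset absorbs the jump that occurs when the regularization changes.

The last result shows that the growth with $n$ comes from not knowing the scale of $J^\star$.

**Theorem 4.** *Fix $K>1$, and let $\Lambda/(\delta^2T)\to\infty$ and $\Lambda/(\delta T^2)\to0$. Assume (A2), but not (A1). Among policies that know $\Lambda$ and have budget $K\delta$, the least worst-case cost over peers with $J^\star\le\Lambda$ is*

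$$\Big(\frac K{K-1}+o(1)\Big)\Lambda.$$

*It is attained by (6) with a constant step size, switched off if the budget runs out.*

**Remark 2.** Theorem 1 remains true, with different constants, for losses that lie between two fixed positive multiples of the squared distance. This includes smooth, strongly convex losses with minimum value zero at the peer.

**Remark 3.** Theorem 3(i) allows $\mathbf y$ to jump, so it covers an exogenous switch between peers, a case raised in [1], [2]. For a companion peer observed one slot late, it applies with $E_T\le T$.

## V. Conclusion

With the arrival constraint enforced, no fixed multiple of the offline delay gives a bounded competitive ratio. A logarithmic multiple does, and a further factor $1/\epsilon$ gives ratio $1+\epsilon$ up to an additive term. Two questions are not settled here. For integer $K\ge2$, we only place the exponent between $1/K$ and $1/(K-1)$, with the lower end improved to $3/5$ at $K=2$. We also do not know whether the additive term in (8) can be removed under (A1)–(A2) at the same budget.

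## References

[1] A. S. Bedi, K. Rajawat, and M. Coupechoux, "An online approach to D2D trajectory utility maximization problem," arXiv:1804.04860, 2018.

[2] M. K. Nutalapati, A. S. Bedi, K. Rajawat, and M. Coupechoux, "Online trajectory optimization using inexact gradient feedback for time-varying environments," arXiv:2001.00685, 2020.

[3] M. Badiei, N. Li, and A. Wierman, "Online convex optimization with ramp constraints," *IEEE CDC*, 2015.

[4] B. Feldkord and F. Meyer auf der Heide, "The mobile server problem," arXiv:1904.05220, 2019.

[5] G. Goel, Y. Lin, H. Sun, and A. Wierman, "Beyond online balanced descent: An optimal algorithm for smoothed online optimization," *NeurIPS*, 2019.

[6] G. Wang, Y. Wan, T. Yang, and L. Zhang, "Online convex optimization with continuous switching constraint," arXiv:2103.11370, 2021.

[7] R. Patel, "When is tracking affordable? A movement-budget feasibility threshold for dynamic regret," arXiv:2611.02812, 2026.

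[8] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, 2009.

[9] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," *WINE*, 2008.

[10] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," *IEEE FOCS*, 2019.

[11] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "Optimally pacing budget spending and learning," arXiv:2610.11074, 2026.

[12] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[13] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, 1996.

[14] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

## Supplementary Material

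### A. Lower Bounds in Theorem 1

Let $b$ be a bridge with $|\Delta b_t|\le1$ that vanishes for $t\le\lceil\delta\rceil$. It *generates* the peer

$$\mathbf y(t)=\Big(t-\min\{t,\delta\}-\sum_{i\le t}(\Delta b_i)^2,\ b_t\Big). \tag{10}$$

This is a walk, since $(1-v^2)^2+v^2\le1$ for $|v|\le1$. Its lag is at most $\delta+S(b)$, so Lemma 1(ii) gives

$$\sqrt{J^\star}\le\|w-b\|+(2\delta+S(b))\sqrt T\qquad\text{for all }w\in\mathcal W. \tag{11}$$

If $S(b)\le\delta$, replacing $\delta$ by $\delta-S(b)$ in (10) gives a walk in $\mathcal P(\delta)$. In that case

$$J^\star\le S(b)^2T. \tag{12}$$

In particular, $J^\star=0$ when $b=0$. A policy with finite ratio must therefore have lag $\delta$ at time $\lceil\delta\rceil$ on every peer that it cannot yet distinguish from this one. By (4), its lateral coordinate $z$ then satisfies

$$S(z)\le2(K-1)\delta. \tag{13}$$

An *excursion* of size $\beta$ and integer duration $L\ge\max\{3,2\beta\}$ is a stretch of $b$ that starts at zero and has increments $\varphi_j=\sqrt{2\beta/L}\,\sin(2\pi j/L)$ for $1\le j\le L$. It returns to zero. It contributes $\beta$ to $S(b)$ and at most $\beta L^2$ to $\|b\|^2$.

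**Lemma 2.** *Suppose that a walk has cost $J$, and let $\beta'$ be the sum of its squared lateral increments during an excursion of the peer. Then*

$$\sqrt{\beta'}\ge\sqrt\beta-2\pi\sqrt J/L,\qquad\text{and hence}\qquad\beta'\ge\beta-4\pi\sqrt{\beta J}/L.$$

*Proof.* Let $h=b-z$, indexed from the start of the excursion, and set $\varphi_0=0$. Since $\varphi_L=0$,

$$\beta-\sqrt{\beta\beta'}\le\sum_{j=1}^L\varphi_j\Delta h_j=-\sum_{j=1}^{L}h_{j-1}\Delta\varphi_j.$$

Apply Cauchy–Schwarz, using $\sum_j(\Delta\varphi_j)^2=4\beta\sin^2(\pi/L)$. ∎

**Proposition 1.** *Let $m\ge1$ be an integer, $0<\eta\le1$, and $K\le1+m(1-\eta)$. Suppose that a policy with budget $K\delta$ sees $W=\lfloor T/(2m)\rfloor$ slots ahead and has ratio $R\ge1$. Then $R\ge(\eta/460)^2n^{1/m}$.*

*Proof.* Put $L_0=\lceil4m\sqrt{\delta T}\rceil$, $\rho=\lceil22\sqrt R/\eta\rceil$ and $L_k=\rho^kL_0$. Suppose that $4L_m\le T$. After time $\lceil\delta\rceil$, we can then place $m$ excursions of size $2\delta$ and durations $L_1,\dots,L_m$, each preceded by $W$ slots with $b=0$.

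Let $\mathbf y^k$ be generated by the first $k$ excursions. Taking $w$ in (11) to be the $k$th excursion alone gives

$$J^\star(\mathbf y^k)\le4\delta\sum_{1\le j<k}L_j^2+2(2m+2)^2\delta^2T\le4\delta\sum_{0\le j<k}L_j^2\le6\delta L_{k-1}^2.$$

By Lemma 2, the policy's squared lateral movement during excursion $k$ of $\mathbf y^k$ is at least

$$2\delta\big(1-2\pi\sqrt{12R}/\rho\big)>2\delta(1-\eta).$$

The policy acts identically on $\mathbf y^k$ and $\mathbf y^m$ until that excursion ends. On $\mathbf y^m$ we thus have $S(z)>2m(1-\eta)\delta$, which contradicts (13).

Hence $T<4L_m\le20m\sqrt{\delta T}\,(23\sqrt R/\eta)^m$. The claim follows from $(400m^2)^{1/m}\le400$. ∎

Taking $m=\lfloor K\rfloor$ and $\eta=(m+1-K)/m$ proves the lower bound in (7), including integer $K$ and forecasts.

*The case $K=1$.* By (13), a finite ratio forces $z=0$. For a single excursion of duration 3 and small size $\beta$, Lemma 2 gives $J\ge c\beta$, while (12) gives $J^\star\le\beta^2T$. Letting $\beta\to0$ proves $R^\star(1)=\infty$.

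*The case $K=2$.* Suppose that the ratio $R=c_1n^{3/5}$ is attained, where $c_1$ is a small constant and $n$ is large. Put

$$\theta=3000\sqrt{R/n},\qquad L_1=\lceil101\sqrt{R\theta\delta T}\rceil,\qquad L=\lfloor T/4\rfloor.$$

As $n\to\infty$, we have $\theta\to0$, $R\theta^2\to\infty$ and $L_1=\Theta(n^{7/10}\delta)$. Use three consecutive excursions, of sizes $\theta\delta$, $(2-\theta)\delta$, $\theta\delta$ and durations $L_1,L,L$.

If the peer makes only the first excursion, then $J^\star\le\theta^2\delta^2T$ by (12). If it makes only the first two, then $J^\star\le16\delta^2T$ by (11). By Lemma 2, the policy's squared lateral movement in each of these two excursions falls short of the excursion's size by at most $\theta\delta/8$.

By (13), at most $\theta\delta/4$ remains for the third excursion. Lemma 2 then gives $J\ge c\,\theta\delta T^2$. Taking $w$ in (11) to be the last two excursions gives

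$$J^\star\le2\theta\delta L_1^2+50\delta^2T\le CR\theta^2\delta^2T.$$

Thus $R\ge cn/(R\theta)$, that is, $R^{5/2}\ge cn^{3/2}$ with $c$ independent of $c_1$. This is false for small $c_1$. ∎

### B. Proof of Theorem 3(ii)

Put $q=\lfloor1/(288\epsilon)\rfloor$, $m=\lfloor\frac16\log_2n\rfloor$ and

$$L_k=2^k\lceil n^{3/4}\delta\rceil,\qquad H_k=12q\sqrt{\delta L_k},\qquad B_k=\delta q^2L_k^2.$$

After time $\lceil\delta\rceil$, place consecutive blocks of lengths $3qL_k$ for $1\le k\le m$. On the outer thirds of block $k$, let $b=0$. Its middle third consists of $q$ triangular bumps

$$\pm H_k\big(1-|2j/L_k-1|\big),\qquad 0\le j\le L_k,$$

with independent uniform signs. For large $n$, the blocks fit in $[0,T]$ and $|\Delta b_t|\le1$.

Let $b^k$ consist of the first $k$ blocks, and consider the peer that it generates. Each bump in block $k$ has absolute sum $H_kL_k/2$. The number $V_k=\|b^k\|^2$ is deterministic, and

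$$V_k\le72q\sum_{j\le k}B_j\le96qB_k,\qquad S(b^k)\le576mq^3\delta.$$

*Offline cost.* Let $X$ be the sum of the signs in block $k$. Since $\mathbb EX^2=q$ and $\mathbb EX^4\le3q^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt q/2$.

Let $w$ be the trapezoid supported on block $k$ that equals $\pm\sqrt{\delta qL_k}$ on the middle third, with the sign of $X$ (positive if $X=0$). Then $S(w)=2\delta$, $\|w\|^2\le3B_k$ and $2\mathbb E\langle w,b^k\rangle\ge6B_k$. Hence $\mathbb E\|w-b^k\|^2\le V_k-3B_k$. By (9), (11) and the Peter–Paul inequality,

$$\mathbb EJ\le V_k-3B_k+3\epsilon V_k+\Big(\sqrt n+\frac4\epsilon(578mq^3)^2\Big)\delta^2T.$$

Here $3\epsilon V_k\le B_k$. The last term is at most $B_1$ for large $n$, because $B_1\ge4q^2\sqrt n\,\delta^2T$ and $q^4/\epsilon\le n^{5/12}$. Therefore $\mathbb EJ\le V_k-B_k$.

*Online cost.* Let $z$ be the policy's lateral coordinate on the peer generated by $b^m$. The run on $b^k$ agrees with it through block $k$, so that run has $J\ge V_k-2\langle z,b^k\rangle$. It follows that $2\mathbb E\langle z,b^k\rangle\ge B_k$.

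The value of $z$ at the start of a bump is independent of the bump's sign, and so contributes zero in expectation. During a bump in block $j$, $z$ differs from that value by at most $\sqrt{L_j\beta'}$, where $\beta'$ is its squared movement in the bump. Let $S_j$ be the expected squared movement of $z$ in block $j$. By Cauchy–Schwarz,

$$B_k\le\sum_{j\le k}H_jL_j^{3/2}\sqrt{qS_j}=12\sum_{j\le k}B_j\sqrt{S_j/(q\delta)}.$$

Divide by $B_k$ and sum over $k$. Using $B_j/B_k=4^{j-k}$ and $\sum_jS_j\le2K\delta$, we obtain

$$m\le16\sum_j\sqrt{S_j/(q\delta)}\le16\sqrt{2mK/q}.$$

Thus $K\ge mq/512\ge c\,\epsilon^{-1}\ln n$. ∎

### C. Two Rules for the Scalar Problem

In this subsection, $T\ge1$ and $\delta\ge1$ are arbitrary, and $n$ is any number with $n\ge\max\{2,T/\delta\}$. Let $w^\star$ attain $D$ in (5), and write $\partial z_t=z_t-\kappa_tz_{t-1}$. For $t<T$,

$$\frac{(\partial z_t)^2}{\kappa_t}=(\Delta z_t)^2+\frac{z_t^2}{T-t}-\frac{z_{t-1}^2}{T-t+1}.$$

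Every bridge therefore satisfies $\partial z_T=0$ and

$$S(z)=\sum_{t=1}^{T-1}(\partial z_t)^2/\kappa_t,\qquad\text{where }\tfrac12\le\kappa_t<1. \tag{14}$$

If $h_0=0$, then $\|h\|^2\le T^2S(h)$. For any $\gamma>0$, summing $h_i^2-h_{i-1}^2\le h_{i-1}^2/\gamma+(\gamma+1)(\Delta h_i)^2$ also gives the discrete Agmon inequality

$$\gamma h_t^2\le\sum_{i<t}h_i^2+\gamma(\gamma+1)\sum_{i\le t}(\Delta h_i)^2. \tag{15}$$

**Lemma 3.** *Suppose that (6) uses a constant $\gamma>1$ for $t_1\le t<t_2$, where $t_1\le t_2\le T$. With $h=w^\star-z$,*

$$\sum_{t=t_1}^{t_2}\frac{g_t^2}{\gamma^2}\le\frac{h_{t_1}^2}\gamma+\frac D{\gamma(\gamma-1)}+2\delta.$$

*Proof.* Expanding the squares gives

$$\gamma(h_t-g_t/\gamma)^2=(\gamma-1)h_t^2+(w^\star_t-b_t)^2-(1-1/\gamma)g_t^2.$$

For $t<t_2$, we have $h_{t+1}=\kappa_{t+1}(h_t-g_t/\gamma)+\partial w^\star_{t+1}$. By the Peter–Paul inequality, the left side is then at least $(\gamma-1)h_{t+1}^2-\gamma(\gamma-1)(\partial w^\star_{t+1})^2$. For $t=t_2$, it is at least zero. Sum over $t$, divide by $\gamma(\gamma-1)$, and use (14). ∎

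**Proposition 3.** *For every integer $m\ge0$ and $0<\eta\le1$, there is an online bridge with*

$$S(z)\le2m(1+\eta)\delta,\qquad\|z-b\|^2\le C_{m,\eta}\,n^{1/(m+1)}(D+\delta^2T).$$

*Proof.* Let $\rho=n^{1/(2m+2)}$ and $\gamma_k=\rho^k\sqrt{\delta T}$. Split the slots $0,\dots,T$ into consecutive, possibly empty, phases. Phase $k\in\{1,\dots,m\}$ uses (6) with $\gamma(t)=\gamma_k$. It includes each new slot as long as its sum of $g_t^2$ stays at most $2(1+\eta)\delta\gamma_k^2$. Phase $m+1$ contains the remaining slots and uses $1/\gamma(t)=0$.

The bound on $S(z)$ follows from (14). With $h=w^\star-z$, we get $S(h)\le(8m+4)\delta$, and so

$$\|z-b\|^2\le2D+C_m\delta T^2\le2D+C_m\rho^2\delta\gamma_m^2. \tag{16}$$

This proves the claim if $m=0$, or if $\rho$ is bounded in terms of $m$ and $\eta$. Assume from now on that $m\ge1$ and that $\rho$ is large.

Suppose that phase $k\le m$ starts at $t_1$ and that $t_2\le T$ is the first slot it rejects. Lemma 3 gives

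$$2\eta\delta<h_{t_1}^2/\gamma_k+2D/\gamma_k^2.$$

The allowances of the earlier phases give $\sum_{t<t_1}h_t^2\le2D+16\delta\gamma_k^2/\rho^2$. Apply (15) with parameter $\theta\gamma_k$, where $\theta=\eta/(24m)$. For large $\rho$,

$$\frac{h_{t_1}^2}{\gamma_k}\le\frac{2D}{\theta\gamma_k^2}+\frac{16\delta}{\theta\rho^2}+12m\delta\Big(\theta+\frac1\rho\Big)\le\frac{2D}{\theta\gamma_k^2}+\eta\delta.$$

Together, the last two displays show that $\delta\gamma_k^2\le C_{m,\eta}D$.

Now let slot $T$ belong to phase $k$. Then $\delta\gamma_{k-1}^2\le C_{m,\eta}(D+\delta^2T)$, by the preceding argument if $k\ge2$ and by definition if $k=1$. If $k\le m$, the allowances give $\|z-b\|^2\le8\rho^2\delta\gamma_{k-1}^2$. If $k=m+1$, use (16). ∎

**Proposition 4.** *Let $0<\epsilon\le1$, $\rho\ge2$ and $M=\lceil\log_\rho(n/\epsilon^2)\rceil$. There is an online bridge with*

$$S(z)\le600M\delta/\epsilon,\qquad\|z-b\|^2\le D+C\rho^2(\epsilon D+\delta^2T),$$

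$$S(z)^2T\le C(\epsilon^2D+\epsilon^{-3}\delta^2T).$$

*Proof.* Let $\gamma_k=\rho^k\sqrt{\delta T}$, $\lambda_k=\gamma_k(\gamma_k+1)\le2\gamma_k^2$ and $r_k=7\sqrt{\delta\gamma_k}$. Define

$$D_t=\min_{w\in\mathcal W}\sum_{i\le t}(w_i-b_i)^2,\qquad\Phi_t^k(w)=\sum_{i\le t}(w_i-b_i)^2+\lambda_kS(w).$$

Let $w^{t,k}$ minimize $\Phi_t^k$ over $\mathcal W$, with value $F_t^k$. The phase $k(t)$ is the least $k\ge1$ with $\epsilon D_t\le\delta\gamma_k^2$. It is nondecreasing in $t$.

For $1\le t<T$ with $k=k(t)\le M$, put

$$p_t=w_t^{t,k},\qquad\hat p_t=w_t^{t-1,k},\qquad\bar z_t=\kappa_tz_{t-1}+p_t-\hat p_t,$$

$$z_t=\arg\min_{|v-p_t|\le r_k}\ (v-b_t)^2+\gamma_k(v-\bar z_t)^2, \tag{17}$$

starting from $z_0=p_0=0$. In all other slots, put $z_t=\kappa_tz_{t-1}$.

*Step 1: the leader $p_t$.* Since $\Phi_t^k$ is quadratic and $\mathcal W$ is convex, every $w\in\mathcal W$ satisfies

$$\Phi_t^k(w)\ge F_t^k+\sum_{i\le t}h_i^2+\lambda_kS(h),\qquad h=w-w^{t,k}. \tag{18}$$

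Apply this to $\Phi_{t-1}^k(w^{t,k})$ and to $\Phi_t^k(w^{t-1,k})$, and add. For $h=w^{t,k}-w^{t-1,k}$, the result is $\sum_{i<t}h_i^2+\lambda_kS(h)\le h_t(b_t-p_t)$. By (15),

$$|p_t-\hat p_t|\le|p_t-b_t|/\gamma_k. \tag{19}$$

For $j<k$, we have $\Phi_t^k(w^{t,j})\le F_t^j+2\delta\lambda_k\le F_t^k+2\delta\lambda_k$. So (18) and (15) give

$$|w_t^{t,j}-w_t^{t,k}|\le2\sqrt{\delta\gamma_k}. \tag{20}$$

Finally, $F_t^k\ge F_{t-1}^k+(p_t-b_t)^2$ for $k=k(t)$, and $F_t^k$ is nondecreasing in $k$. Hence

$$\sum_{i\le t}(p_i-b_i)^2\le F_t^{k(t)}\le D_t+4\delta\gamma_{k(t)}^2. \tag{21}$$

*Step 2: the offset.* Let $o_t=z_t-p_t$ and $\bar o_t=\bar z_t-p_t$. By (14), the minimizer $w^{t-1,k}$ has $\partial w_t^{t-1,k}=0$. Thus $\bar o_t=\kappa_t(z_{t-1}-w_{t-1}^{t-1,k})$.

Within a phase, this gives $|\bar o_t|\le|o_{t-1}|\le r_k$. When the phase changes, (20) gives $|\bar o_t|\le r_{k-1}+2\sqrt{\delta\gamma_k}\le r_k$. So $\bar z_t$ is always feasible in (17). The optimality condition for (17), tested at $\bar z_t$ and at $p_t$, yields

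$$|z_t-\bar z_t|\le|z_t-b_t|/\gamma_k,\qquad(z_t-b_t)^2+\gamma_ko_t^2\le(p_t-b_t)^2+\gamma_k\bar o_t^2. \tag{22}$$

The second inequality telescopes within phase $k$ and leaves at most $\gamma_kr_k^2=49\delta\gamma_k^2$. Summing over the phases and using (21), we find that in every slot where (17) is used,

$$\sum_{i\le t}(z_i-b_i)^2\le D_t+70\delta\gamma_{k(t)}^2. \tag{23}$$

*Step 3: movement.* By (19) and (22), $|\partial z_t|\le(|p_t-b_t|+|z_t-b_t|)/\gamma_k$. In phase $k$, the right sides of (21) and (23) are at most $71\delta\gamma_k^2/\epsilon$. By (14), each phase therefore contributes at most $568\delta/\epsilon$ to $S(z)$.

With $k_*=\min\{M,k(T)\}$, we obtain

$$S(z)\le600k_*\delta/\epsilon,\qquad4^{k_*-1}\delta^2T\le\delta\gamma_{k_*-1}^2\le\epsilon D+\delta^2T. \tag{24}$$

This proves the first claim. The third follows from (24) and $\epsilon^{-3}k_*^2\le k_*^8+\epsilon^{-4}\le C4^{k_*}+\epsilon^{-4}$.

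*Step 4: cost.* If $k(T)\le M$, the second claim follows from (23), (24) and $z_T=w^\star_T$.

Otherwise $\epsilon D>\delta\gamma_M^2\ge M\delta T^2/\epsilon^2$, because $\rho^M\ge\max\{M,n/\epsilon^2\}$. In the slots not covered by (23), use

$$(z_t-b_t)^2\le(1+\epsilon)(w^\star_t-b_t)^2+2\epsilon^{-1}(z_t-w^\star_t)^2.$$

The last terms sum to at most $2\epsilon^{-1}T^2S(z-w^\star)\le CM\delta T^2/\epsilon^2\le C\epsilon D$. Add (23), bound $D_t$ by the cost of $w^\star$ up to time $t$, and use (24). ∎

### D. Completing the Proofs of Theorems 1 and 2

Assume (A1)–(A2) and fix $0<\eta\le1$. The user copies the peer up to the last time $t_0\le T$ at which $\sigma_{\mathbf y}(t_0)\le(1+\eta)\delta$. This can be done online because the delay is nondecreasing. If $t_0=T$, the cost is zero.

Otherwise, put $\tau=T-t_0$. Choose new orthonormal coordinates with origin $\mathbf y(t_0)$ in which $\mathbf d=(\tau+\sigma_{\mathbf y}(t_0),0)$, and write $\mathbf y(t_0+j)=(j-a_j,b_j)$. Run a scalar rule on $b$, with horizon $\tau$ and with $\delta'=(1+\eta)^2\delta$ in place of $\delta$. Pursue its output $z$ by (3). The final delay is at most $(1+\eta)\delta+S(z)/2$.

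**Lemma 4.** *Let $D'$ be the value of (5) for this instance. Then*

$$D'+\delta^2\tau\le C\eta^{-2}J^\star,\qquad J\le C\eta^{-2}J^\star+2\|z-b\|^2+S(z)^2\tau.$$

*Proof.* Let $\mathbf u$ be the offline optimum and $\mathbf h=\mathbf u-\mathbf y$. For $t>t_0$, we have $\|\mathbf h(t)\|\ge\sigma_{\mathbf y}(t)-\sigma_{\mathbf u}(t)>\eta\delta$. Thus $\delta^2\tau\le\eta^{-2}J^\star$.

The first coordinate of $\mathbf u(t_0+j)$ is at least $j-\delta$, so $0\le a_j\le\delta+\|\mathbf h(t_0+j)\|$. It follows that $\|a\|^2\le4\eta^{-2}J^\star$. Lemma 1(ii) now gives the bound on $J$.

To bound $D'$, let $v_j$ be the second coordinate of $\mathbf u(t_0+j)$. Then $|v_\tau|\le\delta$. By (4), $\sum_{t\le t_0}\|\Delta\mathbf h(t)\|^2\le12\delta$, and so

$$v_0^2\le\|\mathbf h(t_0)\|^2=\sum_{t\le t_0}\langle\mathbf h(t)+\mathbf h(t-1),\Delta\mathbf h(t)\rangle\le\sqrt{48\delta J^\star}.$$

Consider the bridge $\bar v_j=v_j-(j/\tau)v_\tau-(1-j/\tau)v_0$. Its increments are those of $v$ minus their mean. Since the mean minimizes the sum of squared deviations, (4) gives $S(\bar v)\le\sum_t\|\Delta\mathbf u(t)-\mathbf e\|^2\le2\delta$, where $\mathbf e$ is the original direction of travel.

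Let $L=\min\{\tau,\lfloor v_0^2/(\eta^2\delta)\rfloor+1\}$ and $\psi_j=(1-j/\tau)-(1-j/L)_+$. Then $\psi$ is a bridge, and $v_0^2S(\psi)=v_0^2(1/L-1/\tau)\le\eta^2\delta$. Hence the bridge $w=\bar v+v_0\psi$ has $S(w)\le2\delta'$. Since $v_j-w_j=(j/\tau)v_\tau+v_0(1-j/L)_+$,

$$\sqrt{D'}\le\|w-b\|\le\sqrt{J^\star}+\delta\sqrt\tau+|v_0|\sqrt{L-1}\le9\eta^{-1}\sqrt{J^\star}.\qquad∎$$

*Upper bound in Theorem 1.* Since $K$ is not an integer, we can choose $\eta$ with $\lfloor K\rfloor(1+\eta)^3\le K$. Use Proposition 3 with $m=\lfloor K\rfloor-1$ and the original value of $n$. The delay is at most $(1+\eta)\delta+m(1+\eta)^3\delta\le K\delta$. Lemma 4 gives $J\le C_Kn^{1/\lfloor K\rfloor}J^\star$. ∎

*Proof of Theorem 2.* Note that $n^{1/K}\ge e$. For $K<1202$, the upper bound follows from $R^\star(K)\le R^\star(3/2)\le Cn$. For $K\ge1202$, use Proposition 4 with $\eta=\epsilon=1$, $M=\lfloor K/1202\rfloor$ and $\rho=n^{1/M}$. The delay is at most $(2+1200M)\delta\le K\delta$, and Lemma 4 gives the ratio $Cn^{2/M}\le n^{C/K}$.

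For the lower bound, Theorem 3(ii) with a small absolute $\epsilon_1$ shows that $R^\star(K)\ge1+\epsilon_1$ whenever $K\le\ln n$. This suffices if $(\ln n)/K\le84$. Otherwise, Proposition 1 with $m=\lceil2K\rceil$ and $\eta=1/2$ gives

$$\ln R^\star(K)\ge\frac{\ln n}{3K}-14\ge\frac{\ln n}{6K}.$$

The final assertion follows because $R^\star$ is nonincreasing in $K$. ∎

### E. Proof of Theorem 3(i)

Write $\tilde{\mathbf y}(t)=(t-a_t,b_t)$ in the original coordinates. Let $v$ be the lateral coordinate of the offline optimum $\mathbf u$. By (4), the bridge $w_t=v_t-(t/T)v_T$ lies in $\mathcal W$, and $(t,w_t)$ is within $2\delta$ of $\mathbf u(t)$. Therefore

$$Q:=\|a\|^2+D\le\big(\sqrt{J^\star}+2\delta\sqrt T+\sqrt{E_T}\big)^2. \tag{25}$$

For any bridge $z$, Lemma 1(ii) shows that the walk (3) has

$$\sqrt J\le\sqrt{\|a\|^2+\|z-b\|^2}+\tfrac12S(z)\sqrt T+\sqrt{E_T}. \tag{26}$$

Take $z$ from Proposition 4 with $\rho=2$. The delay is at most $300\epsilon^{-1}\delta\lceil\log_2(n/\epsilon^2)\rceil$. Applying $(A+B)^2\le(1+\epsilon)A^2+2B^2/\epsilon$ to (26) and (25) gives

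$$J\le(1+C\epsilon)Q+C\epsilon^{-4}\delta^2T+C\epsilon^{-1}E_T,\qquad Q\le(1+\epsilon)J^\star+C\epsilon^{-1}(\delta^2T+E_T).$$

Combine these and replace $\epsilon$ by $\epsilon/C$ to obtain (8). ∎

### F. Proof of Theorem 4

*Upper bound.* By (25), $Q\le\Lambda':=(\sqrt\Lambda+2\delta\sqrt T)^2=(1+o(1))\Lambda$. Use (6) with the constant $\gamma>1$ defined by

$$\gamma(\gamma-1)=\frac{\Lambda'}{2(K-1)\delta},$$

so that $\gamma\to\infty$. Switch off the gradient term from the first slot at which $\sum g_t^2/\gamma^2$ exceeds $2K\delta$. By (14), the budget is then met on every input.

If $J^\star\le\Lambda$, Lemma 3 shows that the switch never occurs. It also gives

$$\|a\|^2+\|z-b\|^2\le\frac\gamma{\gamma-1}\Big(\Lambda'+\frac{\Lambda'}{K-1}\Big).$$

Now apply (26), noting that $K\delta\sqrt T=o(\sqrt\Lambda)$.

*Lower bound.* Suppose that, along a subsequence, some policy guarantees $J\le R\Lambda$ with a fixed $R<K/(K-1)$. Fix $\alpha>K-1$ and $\theta$ with $R<\theta<(1+\alpha)/\alpha$. Let $N=\lfloor T/2\rfloor$, and define $G,\gamma>0$ by

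$$NG^2=2K\delta\gamma^2=\theta\Lambda.$$

Then $\gamma\to\infty$ and $\gamma/N\to0$.

Let $\xi_1,\xi_2,\dots$ be independent signs with mean $1-\alpha/\gamma$. Put $f_t=G\xi_1\cdots\xi_t$ and $\phi_t=\sum_{i=1}^tf_i/\gamma$. The peer is $\mathbf y(t)=(t,b_t)$, where

$$b_t=\phi_t+f_t\quad(1\le t\le N),\qquad b_t=\phi_N\frac{T-t}{T-N}\quad(t>N).$$

We first show that $J^\star\le\Lambda$ with probability tending to one. The sequence

$$X_t=\sum_{j\ge1}\gamma^{-1}(1-1/\gamma)^{j-1}\xi_{t+1}\cdots\xi_{t+j}$$

is stationary, is bounded by 1 in absolute value, and satisfies $X_{t-1}=\xi_t\big(1/\gamma+(1-1/\gamma)X_t\big)$. Taking first and second moments in this recursion shows that $\mathbb EX_t$ and $\mathbb EX_t^2$ both tend to $1/(1+\alpha)$.

Up to an error $e^{-A}$, $X_t$ depends only on the next $\lceil A\gamma\rceil$ signs. Chebyshev's inequality, followed by $A\to\infty$, therefore shows that the averages of $X_t$ and $X_t^2$ over $t\le N$ tend to $1/(1+\alpha)$ in probability.

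Define a bridge by $w_t=b_t$ for $t>N$ and

$$w_t=\phi_t+\min\{1,\ t/\gamma,\ (N-t)/\gamma\}\,f_tX_t\qquad(0\le t\le N).$$

In all but $O(\gamma)$ of the first $N$ slots, $\Delta w_t=f_tX_t/\gamma$ and $b_t-w_t=f_t(1-X_t)$. In the exceptional slots, these quantities are $O(G/\gamma)$ and $O(G)$. Those slots thus contribute $o(\delta)$ to $S(w)$ and $o(\Lambda)$ to $\|w-b\|^2$.

Also, $\mathbb Ef_if_j=G^2(1-\alpha/\gamma)^{|i-j|}$ gives $\mathbb E\phi_N^2=O(\delta\gamma)$. The slots after $N$ therefore contribute $o(\delta)$ to $S(w)$ in probability. Altogether, in probability,

$$\frac{S(w)}{2\delta}\to\frac K{1+\alpha}<1,\qquad\frac{\|w-b\|^2}\Lambda\to\frac{\theta\alpha}{1+\alpha}<1.$$

By Lemma 1(ii), $J^\star\le\Lambda$ with probability tending to one.

Now let $z$ be the policy's lateral coordinate and $h=\phi-z$. Let $\nu$ be the first $t\le N$ with $\sum_{i\le t}(z_i-b_i)^2>R\Lambda$, or $N$ if there is none. This is a stopping time, and the assumed guarantee gives $\mathbb E\nu=(1-o(1))N$. We always have $\sum_{t<\nu}h_t^2=O(\Lambda)$ and $\sum_{t\le N}(\Delta h_t)^2=O(\delta)$. So (15) gives $h_\nu^2=O(\delta\gamma)$.

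The conditional mean of $f_t-f_{t+1}$ given $\xi_1,\dots,\xi_t$ is $\alpha f_t/\gamma$. Summation by parts therefore yields

$$\frac\alpha\gamma\,\mathbb E\sum_{t\le\nu}h_tf_t=\mathbb E\Big[\sum_{t\le\nu}f_t\Delta h_t-h_\nu f_{\nu+1}\Big]\ge\frac{G^2\,\mathbb E\nu}\gamma-G\sqrt{2K\delta N}-O\big(G\sqrt{\delta\gamma}\big),$$

where we used $S(z)\le2K\delta$. Since $G\sqrt{2K\delta N}=NG^2/\gamma$ and $\gamma G\sqrt{\delta\gamma}=O(\Lambda\sqrt{\gamma/N})$, we get $\mathbb E\sum_{t\le\nu}h_tf_t\ge-o(\Lambda)$. Hence

$$\mathbb E\sum_{t\le\nu}(b_t-z_t)^2=\mathbb E\sum_{t\le\nu}(f_t+h_t)^2\ge(\theta-o(1))\Lambda.$$

By the definition of $\nu$, the sum on the left is always at most $R\Lambda+2G^2+2h_\nu^2=(R+o(1))\Lambda$. This contradicts $\theta>R$. ∎
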